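\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\Xx}{\mathcal X}
\newcommand{\Yy}{\mathcal Y}
\newcommand{\Nn}{\mathcal N}
\newcommand{\Rr}{\mathcal R}
\newcommand{\Ee}{\mathcal E}
\newcommand{\Vv}{\mathcal V}
\newcommand{\Aa}{\mathcal A}
\newcommand{\Ll}{\mathcal L}
\newcommand{\Qq}{\mathcal Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sfa}{\mathsf a}
\newcommand{\sfb}{\mathsf b}
\newcommand{\Err}{\mathfrak E}
\newcommand{\Mnx}{\mathfrak M}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

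\title{Sharp sample complexity of unbalanced entropic OT plans}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In entropic unbalanced optimal transport (OT), the plan is usually computed from $n$ samples with a small regularization $\eta$. Andrade, Peyr\'e and Poon bounded its error on a test function by $\sqrt{\log n/n}$ times a constant exponential in $1/\eta$, under curvature and smoothness conditions on the marginal penalties. This paper proves the rate $n^{-1/2}$ for all convex penalties and gives explicit constants. For Lipschitz costs on $[0,1]^d$, the constant is $O(\eta^{-(d+1)/2})$ for Kullback--Leibler penalties and $O(\eta^{-3d/2})$ for total variation penalties, and no estimator improves either exponent. For Kullback--Leibler penalties the dimension enters only at second order: the expected error is $O\big((\eta n)^{-1/2}+\eta^{-d-3/2}\sqrt{\log n}/n\big)$. For both penalties and $d\ge2$, we determine the worst-case error of the empirical plan for every $n$ and every small $\eta$, up to logarithmic factors. The proofs replace strong convexity of the dual by a conservation law across the level sets of the potentials.
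\end{abstract}

\section{Introduction}

Entropic unbalanced optimal transport combines an entropy of weight $\eta$ with two convex penalties that relax the marginal constraints. Its optimal plan $\pi^\star$ is estimated by the plan $\pi^n$ between two empirical measures. The main theorem of Andrade, Peyr\'e and Poon \cite{APP} states that, for a Lipschitz cost on compact spaces and with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:APP}
|\langle h,\pi^n-\pi^\star\rangle|\le C_1e^{C_2/\eta}\,\|h\|_\infty\sqrt{\frac{\log n+t}{n}} .
\end{equation}
Here $C_1,C_2$ depend on the problem, and the logarithm can be dropped when the two samples are independent of each other. The proof rests on strong convexity of the dual modulo translations, whose modulus is exponentially small. It also needs the conjugates of the penalties to have Lipschitz derivatives, and one of them to be strongly convex unless the translation can be fixed in advance. Our aim is to remove these conditions and to find the true dependence on $\eta$. For the standard penalties this dependence is polynomial, and the curvature of the penalty decides the exponent.

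\subsection{Previous works}

\paragraph{Entropic optimal transport.}
In the balanced case, parametric rates for the transport value go back to \cite{Genevay,Mena}. Rigollet and Stromme \cite{RS} obtained them for the plan, with constants exponential in $1/\eta$. Stromme \cite{Stromme} replaced these constants by covering numbers at scale $\eta$; for general marginals, his rate for the plan is $n^{-1/4}$. Our Lemma~\ref{lem:density} adapts his bound on the density of the plan. Parametric rates with polynomial constants are known for the potentials under geometric conditions on the marginals \cite{Stromme,GNS} or stability conditions on the Sinkhorn map \cite{Belomestny}. We make no assumption on the marginals.

\paragraph{Unbalanced optimal transport.}
The model and its scaling algorithms are developed in \cite{LMS,Chizat}. The sample complexity of the entropic value is studied in \cite{Sejourne}, from which we borrow the proximal form of the Sinkhorn updates. Estimation without entropy is treated in \cite{VV,PII}. For the empirical entropic plan, \eqref{eq:APP} is the best bound that we know of.

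\paragraph{Stability and linearization.}
H\"older stability of balanced plans without exponential constants is proved in \cite{EN}. Our Lipschitz estimates come from testing the optimality conditions against monotone functions of the potentials. This device is classical for elliptic equations \cite{BS}, and it parallels the fact that an electrical current has no cycles \cite{LP}. The adjoint equation in Subsection~\ref{sec:second} is a damped version of the one behind central limit theorems for balanced plans \cite{HLP,GLN}.

\paragraph{Lower bounds.}
Leung, Okada and Wong \cite{LOW} determine minimax rates for the balanced value, and for the balanced density in Hellinger loss, when the cost is a power of the distance. The exponent $1/4$ in our Proposition~\ref{prop:slow} is the counterpart of their density rate. Like them, we use the moment-matching priors of \cite{LNS,CL}. We apply these to a different construction, designed for a single test function.

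\subsection{Contribution}

Section~\ref{sec:uot} introduces three parameters: a bound $B$ on the marginal densities, a stiffness $\rho\in[0,\infty]$ of the penalties, and a number $\Nn$ that is at most a constant times a covering number at scale $\eta$. Section~\ref{sec:stability} proves two deterministic stability theorems for scaled matrices. Neither uses a lower bound on the entries.

Section~\ref{sec:sample} contains the main result, Theorem~\ref{thm:main}. For all convex penalties and any pairing of the two samples, with probability at least $1-e^{-t}$,
\[
|\langle h,\pi^n-\pi^\star\rangle|\le CB\|h\|_\infty\min\Big\{\Nn,\sqrt{1+\rho/\eta}\Big\}\sqrt{\frac{\Nn(1+t)}{n}},
\]
where $C$ is a numerical constant. For smooth penalties, Theorem~\ref{thm:second} shows that the leading term is $(\eta n)^{-1/2}$ in every dimension, and that $\Nn$ enters only at order $1/n$, up to a logarithm.

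Section~\ref{sec:lower} proves matching lower bounds over Lipschitz costs, for Kullback--Leibler (KL) and total variation (TV) penalties. Theorem~\ref{thm:lower} shows that the exponents of $\eta$ are optimal among all estimators, and it describes the worst-case error of $\pi^n$ jointly in $n$ and $\eta$.

\section{Unbalanced entropic OT}\label{sec:uot}

This section fixes the model and the parameters that appear in our bounds. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide numerical constants unless stated otherwise.

\begin{assumption}\label{ass:main}
The spaces $\Xx,\Yy$ are compact metric spaces and $c:\Xx\times\Yy\to\RR$ is continuous. The functions $\varphi_1,\varphi_2:[0,\infty)\to[0,\infty]$ are convex and lower semicontinuous, and $\varphi_1(1)=\varphi_2(1)=0$.
\end{assumption}

\paragraph{Divergences.}
For $\mu\ll\alpha$, let $D_\varphi(\mu|\alpha)=\int\varphi(d\mu/d\alpha)\,d\alpha$. Singular parts will not occur, because the entropy excludes them. The KL and TV penalties of strength $\tau>0$ are $\varphi(s)=\tau(s\log s-s+1)$ and $\varphi(s)=\tau|s-1|$. Assumption~\ref{ass:main} also allows range constraints and exact marginal constraints, on one side or both.

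\paragraph{Primal problem.}
Let $\alpha,\beta$ be probability measures; Remark~\ref{rem:mass} reduces general masses to this case. We study
\begin{equation}\label{eq:primal}
\pi^\star=\argmin_{\pi\ge0}\ \langle c,\pi\rangle+\eta\,\KL(\pi|\alpha\otimes\beta)+D_{\varphi_1}(\pi_1|\alpha)+D_{\varphi_2}(\pi_2|\beta),
\end{equation}
where $\pi_1,\pi_2$ are the marginals of $\pi$.

\paragraph{Dual problem.}
To continuous potentials $f,g$ we associate
\[
p=e^{(f\oplus g-c)/\eta},\qquad a(x)=\int p(x,y)\,d\beta(y),\qquad b(y)=\int p(x,y)\,d\alpha(x).
\]
We use the dual problem only through its optimality conditions
\begin{equation}\label{eq:KKT}
-f(x)\in\partial\varphi_1(a(x)),\qquad -g(y)\in\partial\varphi_2(b(y))\qquad\text{for all }x,y.
\end{equation}
The next statement is close to results in \cite{Chizat,Sejourne}. We include a proof that covers every penalty.

\begin{prop}[Potentials]\label{prop:potentials}
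Under Assumption~\ref{ass:main}, system \eqref{eq:KKT} has a continuous solution with $\|f\|_\infty,\|g\|_\infty\le3\|c\|_\infty$ and $|f(x)-f(x')|\le\max_y|c(x,y)-c(x',y)|$, and likewise for $g$. For any continuous solution, $p\,\alpha\otimes\beta$ is the unique minimizer in \eqref{eq:primal}.
\end{prop}

\begin{proof}
For $\sigma\in\RR$, the function $s\mapsto\varphi_i(s)+\eta(s\log s-s)+\sigma s$ has a unique minimizer $s_i(\sigma)$. It is positive, since $s\log s$ has slope $-\infty$ at $0$. Hence $R_i(\sigma)=\sigma+\eta\log s_i(\sigma)$ satisfies $-R_i(\sigma)\in\partial\varphi_i(s_i(\sigma))$. By monotonicity of $\partial\varphi_i$, the increments of $R_i$ and of $-\eta\log s_i$ have the same sign, and they add up to the increment of $\sigma$. So $R_i$ is nondecreasing and $1$-Lipschitz. Also $R_i(0)=0$.

Put $S_1g=-\eta\log\int e^{(g-c)/\eta}d\beta$, so that $a=e^{(f-S_1g)/\eta}$, and define $S_2f$ symmetrically. For $\theta\in(0,1)$, the map $(f,g)\mapsto\theta\,(R_1(S_1g),R_2(S_2f))$ is a contraction in the uniform norm. Its fixed point has the stated moduli of continuity, so $f$ and $g$ oscillate by at most $2\|c\|_\infty$. If $f(x)>0$, then $f(x)<S_1g(x)$ and $a(x)<1$. If $f(x)<0$, then $a(x)>1$. The same holds for $g$ and $b$.

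If $f$ takes a nonpositive value, then $f\le2\|c\|_\infty$. Otherwise $a<1$ everywhere, so $b(y)<1$ and $g(y)\ge0$ for some $y$. Then $g\ge-2\|c\|_\infty$ and $f<S_1g\le3\|c\|_\infty$. The other bounds are symmetric. Letting $\theta\to1$ and using Arzel\`a--Ascoli gives a solution of \eqref{eq:KKT}.

Finally, by \eqref{eq:KKT} and the subgradient inequality, the objective at any $\pi$ exceeds its value at $p\,\alpha\otimes\beta$ by at least $\eta\,\KL(\pi|p\,\alpha\otimes\beta)$.
\end{proof}

\paragraph{Range of the marginal densities.}
Let $I\subset(0,\infty)$ be an interval that contains the values of $a$ and $b$, for all probability measures $\alpha,\beta$ and all potentials satisfying the bounds of Proposition~\ref{prop:potentials}. Set $B=\sup I$. This plays the role of the subgradient bounds in \cite{APP}.

Since $a(x)>1$ forces $f(x)\le0$, one can always take $B\le e^{4\|c\|_\infty/\eta}$. If $\lim_{s\to\infty}\varphi_i(s)/s>3\|c\|_\infty$ for $i=1,2$, then \eqref{eq:KKT} bounds $B$ independently of $\eta$. This includes all superlinear penalties. For two KL penalties of strength $\tau$ we take $I=[e^{-3\|c\|_\infty/\tau},e^{3\|c\|_\infty/\tau}]$. For two TV penalties of strength $\tau$ and $c\ge0$ we take $I=(0,1]$, because $a(x)>1$ would give $f(x)=-\tau$ and hence $p(x,\cdot)\le1$.

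\paragraph{Stiffness.}
Let $\rho\ge0$ be such that, for at least one $i\in\{1,2\}$,
\begin{equation}\label{eq:stiff}
|q-q'|\le\rho\,|\log(s/s')|
\end{equation}
whenever $s,s'\in I$, $q\in\partial\varphi_i(s)$, $q'\in\partial\varphi_i(s')$ and $|q|,|q'|\le3\|c\|_\infty$. If there is no such number, let $\rho=\infty$. Set
\[
T=1+\rho/\eta .
\]
For a KL penalty, $\rho=\tau$ works. If the conjugate $\varphi_i^*$ is $\mu$-strongly convex on the relevant range, as in \cite{APP}, then $\rho=B/\mu$ works.

\paragraph{Effective number of cells.}
Given a Borel partition of $\Xx$ into $K$ cells, let $\eta D$ be the supremum of $c(x,y)+c(x',y')-c(x,y')-c(x',y)$ over $x,x'$ in a common cell and $y,y'\in\Yy$. Define $D$ symmetrically for partitions of $\Yy$. Let $\Nn\ge1$ be the infimum of $Ke^D$ over the partitions of either space. A single cell gives $\Nn\le e^{4\|c\|_\infty/\eta}$. If $c$ is $L$-Lipschitz and $\cov$ denotes the covering number, then
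\[
\Nn\le e^4\min\{\cov(\Xx,\eta/L),\,\cov(\Yy,\eta/L)\}.
\]

\begin{rem}[General masses]\label{rem:mass}
Let $\alpha,\beta$ have masses $m_\alpha,m_\beta>0$. By Jensen's inequality, a nonzero plan is feasible only if the intervals $m_\alpha\dom\varphi_1$ and $m_\beta\dom\varphi_2$ share a point $m>0$. If their relative interiors are disjoint, they lie on opposite sides of $m$. Both marginals are then forced, and we may replace the penalties by the corresponding indicators. In either case we can choose $m$ so that there are $q_1\in\partial\varphi_1(m/m_\alpha)$ and $q_2\in\partial\varphi_2(m/m_\beta)$. Then $\pi^\star/m$ solves \eqref{eq:primal} for the normalized measures, the cost $c+q_1+q_2+\eta\log(m/(m_\alpha m_\beta))$, the penalty
\[
s\mapsto\frac{m_\alpha}{m}\Big[\varphi_1\Big(\frac{sm}{m_\alpha}\Big)-\varphi_1\Big(\frac m{m_\alpha}\Big)\Big]-q_1(s-1),
\]
and its analogue for $\varphi_2$. These satisfy Assumption~\ref{ass:main}. The same reduction applies to empirical measures of masses $m_\alpha,m_\beta$, and it does not change $\Nn$.
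\end{rem}

\section{Stability through level sets}\label{sec:stability}

On a common set of points, two plans with the same cost differ by a scaling of rows and columns. We therefore consider a finite matrix $\gamma$ with positive entries, and set
\[
\gamma'_{ij}=e^{u_i+v_j}\gamma_{ij},\qquad\Delta=\gamma'-\gamma .
\]
A dot in place of an index denotes summation, and $\|\cdot\|_1$ is the sum of the absolute values of the entries. Positive vectors $\sfa,\sfb$ and $\sfa',\sfb'$ serve as approximate marginals of $\gamma$ and $\gamma'$. Throughout this section we assume
\begin{equation}\label{eq:mono}
u_i(\sfa'_i-\sfa_i)\le0,\qquad v_j(\sfb'_j-\sfb_j)\le0 .
\end{equation}
In the applications, this is the monotonicity of $\partial\varphi_1$ and $\partial\varphi_2$. Finite stiffness gives, possibly after transposition, the further condition
\begin{equation}\label{eq:S}
|u_i|\le T\,|\log(\sfa'_i/\sfa_i)|\quad\text{for all }i,\qquad 1\le T<\infty .
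\end{equation}
From $\frac12\min(t,1)\le1-e^{-t}\le\min(t,1)$ for $t\ge0$, we get
\begin{equation}\label{eq:pointwise}
\tfrac12\min(|u_i+v_j|,1)\le\frac{|\Delta_{ij}|}{\max(\gamma_{ij},\gamma'_{ij})}\le\min(|u_i+v_j|,1),
\end{equation}
and, under \eqref{eq:S},
\begin{equation}\label{eq:S2}
\min(|u_i|,T)\max(\sfa_i,\sfa_i')\le2T|\sfa_i'-\sfa_i| .
\end{equation}
Define the residuals $r_i=\Delta_{i\cdot}-(\sfa'_i-\sfa_i)$ and $r'_j=\Delta_{\cdot j}-(\sfb'_j-\sfb_j)$.

\begin{lemma}[Monotone test functions]\label{lem:level}
For every nondecreasing $\psi:\RR\to\RR$ with $\psi(0)=0$,
\[
\sum_{i,j}|\psi(u_i)-\psi(-v_j)|\,|\Delta_{ij}|+\sum_i|\psi(u_i)|\,|\sfa'_i-\sfa_i|\le\sum_i\psi(u_i)r_i-\sum_j\psi(-v_j)r'_j .
\]
\end{lemma}

\begin{proof}
The entry $\Delta_{ij}$ has the sign of $u_i+v_j$, so the first sum equals $\sum_i\psi(u_i)\Delta_{i\cdot}-\sum_j\psi(-v_j)\Delta_{\cdot j}$. Insert the definition of the residuals and use \eqref{eq:mono}.
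\end{proof}

\subsection{Lipschitz stability in total variation}

One can view $\Delta$ as a flow between rows at heights $u_i$ and columns at heights $-v_j$. It runs downhill, so the flow across any level is bounded by the residuals. The next theorem shows that a few levels control the whole flow.

\begin{thm}[Stability in $\ell^1$]\label{thm:l1}
Let $m\ge\|\gamma\|_1+\|\gamma'\|_1$, and let $\varepsilon>0$ satisfy
\[
\varepsilon\ge\sum_i\big(|\gamma_{i\cdot}-\sfa_i|+|\gamma'_{i\cdot}-\sfa'_i|\big)+\sum_j\big(|\gamma_{\cdot j}-\sfb_j|+|\gamma'_{\cdot j}-\sfb'_j|\big).
\]
\begin{enumerate}
\item[(i)] Suppose that the rows split into $K$ classes, with $\gamma_{ij}\gamma_{i'j'}\le e^D\gamma_{ij'}\gamma_{i'j}$ for all $j,j'$ and all $i,i'$ in a common class. Then $\|\Delta\|_1\le14Ke^D\varepsilon$.
\item[(ii)] Under \eqref{eq:S}, $\|\Delta\|_1\lesssim\min\big\{T,\sqrt{T\log(2+m/\varepsilon)}\big\}\,\varepsilon$.
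\end{enumerate}
\end{thm}

\begin{proof}
Note that $\|r\|_1+\|r'\|_1\le\varepsilon$.

\step{Step 1: Flow across a level.}
Let $E_\lambda$ be the set of pairs $(i,j)$ such that $\lambda$ lies in the closed interval between $u_i$ and $-v_j$. Apply Lemma~\ref{lem:level} with $\psi(t)=\sgn(t-\lambda)+\sgn(\lambda)$. Since $\Delta_{ij}=0$ when $u_i=-v_j$,
\begin{equation}\label{eq:cross}
\sum_{E_\lambda}|\Delta_{ij}|\le2\varepsilon,\qquad\sum_{E_0}|\Delta_{ij}|+\sum_{u_i\ne0}|\sfa'_i-\sfa_i|\le\varepsilon .
\end{equation}
A row with $u_i=0$ lies entirely in $E_0$. Hence $\sum_i|\Delta_{i\cdot}|\le2\varepsilon$.

\step{Step 2: One level for each row.}
Choose a level $\lambda_i$ for each row. Let $F_i$ be the sum of $|\Delta_{ij}|$ over the $j$ with $(i,j)\in E_{\lambda_i}$. Let $H_i$ be the sum over the $j$ for which $-v_j$ lies strictly between $\lambda_i$ and $u_i$. If $u_i\ge\lambda_i$, then $F_i+H_i$ counts all positive entries of row $i$. If $u_i\le\lambda_i$, it counts all negative entries. Therefore $\sum_j|\Delta_{ij}|\le2(F_i+H_i)+|\Delta_{i\cdot}|$, and
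\begin{equation}\label{eq:FH}
\|\Delta\|_1\le2\varepsilon+2\sum_i(F_i+H_i).
\end{equation}

\step{Step 3: Proof of (i).}
Put $\sigma_{ij}=e^{v_j}\gamma_{ij}$, so that $\Delta_{ij}=(e^{u_i}-e^{-v_j})\sigma_{ij}$. The matrix $\sigma$ satisfies the same hypothesis as $\gamma$. Summing over $j'$ shows that the probability vectors $P_i=(\sigma_{ij}/\sigma_{i\cdot})_j$ satisfy $P_i\le e^DP_{i'}$ within a class.

In each class, pick one row $i_0$, and give every row of the class the same level, a median of $-v$ under $P_{i_0}$. Both $\{-v\le\lambda_i\}$ and $\{-v\ge\lambda_i\}$ then have $P_i$-probability at least $e^{-D}/2$. Consequently
\[
F_i\ge\tfrac12e^{-D}|e^{u_i}-e^{\lambda_i}|\,\sigma_{i\cdot},\qquad H_i\le|e^{u_i}-e^{\lambda_i}|\,\sigma_{i\cdot}\le2e^DF_i .
\]
At most $K$ levels are used, so $\sum_iF_i\le2K\varepsilon$ by \eqref{eq:cross}. Now apply \eqref{eq:FH}.

\step{Step 4: Proof of (ii).}
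Take all $\lambda_i=0$, so that $\sum_iF_i\le\varepsilon$. Put $t_i=\min(|u_i|,T)$ and $\mu_i=\gamma_{i\cdot}+\gamma'_{i\cdot}$. By \eqref{eq:S2} and \eqref{eq:cross},
\[
\sum_it_i\mu_i\le\sum_it_i(\sfa_i+\sfa_i')+T\varepsilon\le5T\varepsilon .
\]
The pairs counted in $H_i$ satisfy $|u_i+v_j|\le|u_i|$, so \eqref{eq:pointwise} gives $H_i\le t_i\mu_i$. This proves $\|\Delta\|_1\lesssim T\varepsilon$.

For the other bound, the rows with $|u_i|>T$ have $\sum\mu_i\le5\varepsilon$ and can be discarded. Let $\theta=T\varepsilon/m$ and $\psi(t)=\sgn(t)\log(1+\min(|t|,T)/\theta)$. If $|u_i|\le T$, a pair counted in $H_i$ satisfies $|u_i+v_j|\le(t_i+\theta)|\psi(u_i)-\psi(-v_j)|$. By \eqref{eq:pointwise},
\[
\Delta_{ij}^2\le|\psi(u_i)-\psi(-v_j)|\,|\Delta_{ij}|\cdot(t_i+\theta)(\gamma_{ij}+\gamma'_{ij}).
\]
By Cauchy--Schwarz and Lemma~\ref{lem:level}, the sum of these $H_i$ is at most $\sqrt{\varepsilon\log(1+m/\varepsilon)}\,\sqrt{6T\varepsilon}$.
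\end{proof}

\subsection{Quadratic stability}

We now assume that $\sfa',\sfb'$ are the exact marginals of $\gamma'$. Then $r_i=\sfa_i-\gamma_{i\cdot}$ and $r'_j=\sfb_j-\gamma_{\cdot j}$, and we measure these by
\begin{equation}\label{eq:R}
\Rr=\sum_i\frac{r_i^2}{\sfa_i+\gamma_{i\cdot}}+\sum_j\frac{(r'_j)^2}{\sfb_j+\gamma_{\cdot j}} .
\end{equation}

\begin{thm}[Stability in $\ell^2$]\label{thm:l2}
In this setting, assume \eqref{eq:S}. Let $\bar u,\bar v$ be the truncations of $u,v$ to $[-T,T]$, and set
\[
\Ee=\sum_{i,j}(\bar u_i+\bar v_j)\Delta_{ij},\qquad\Vv=\sum_i\bar u_i^2(\sfa_i+\gamma_{i\cdot})+\sum_j\bar v_j^2(\sfb_j+\gamma_{\cdot j}).
\]
Then $\Ee\lesssim T\Rr$, $\Vv\lesssim T^2\Rr$ and $\sum_{i,j}\Delta_{ij}^2/(\gamma_{ij}+\gamma'_{ij})\lesssim T\Rr$.
\end{thm}

\begin{proof}
Let $\Aa=\sum_i|\bar u_i||\sfa'_i-\sfa_i|$. All terms of $\Ee$ are nonnegative. Lemma~\ref{lem:level}, with $\psi$ the truncation, and Cauchy--Schwarz give $\Ee+\Aa\le\sqrt{\Vv\Rr}$.

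\step{Step 1: The potentials.}
By \eqref{eq:S2}, \eqref{eq:pointwise} and $|\bar u_i+\bar v_j|\le2T\min(|u_i+v_j|,1)$,
\begin{equation}\label{eq:two}
\sum_i\bar u_i^2\max(\sfa_i,\sfa'_i)\le2T\Aa,\qquad\sum_{i,j}(\bar u_i+\bar v_j)^2\gamma_{ij}\le4T\Ee .
\end{equation}
Positive numbers satisfy $s+s'\le4s'+4(s-s')^2/(s+s')$, as one sees by comparing $s$ with $3s'$. So the first sum in $\Vv$ is at most $8T\Aa+4T^2\Rr$. The second is at most $4\sum_j\bar v_j^2\gamma_{\cdot j}+4T^2\Rr$, and
\[
\sum_j\bar v_j^2\gamma_{\cdot j}\le8T\Ee+2\sum_i\bar u_i^2\gamma_{i\cdot}.
\]
Thus $\Vv\lesssim T(\Ee+\Aa)+T^2\Rr\le T\sqrt{\Vv\Rr}+T^2\Rr$. It follows that $\Vv\lesssim T^2\Rr$ and $\Ee+\Aa\lesssim T\Rr$.

\step{Step 2: The matrices.}
If $|u_i|\le T/2$, then $|\bar u_i+\bar v_j|\ge\frac12\min(|u_i+v_j|,1)$. By \eqref{eq:pointwise}, these rows contribute at most $2\Ee$ to the last sum in the statement. The other rows contribute at most
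\[
\sum_{|u_i|>T/2}(\gamma_{i\cdot}+\sfa'_i)\le\frac4{T^2}(\Vv+2T\Aa)\lesssim\Rr,
\]
where we used \eqref{eq:two}.
\end{proof}

\section{Sample complexity}\label{sec:sample}

We use the sampling model of \cite{APP}. The pairs $(z_i,w_i)_{i=1}^n$ are i.i.d.\ with law $\xi$, an arbitrary coupling of $\alpha$ and $\beta$. Let $\alpha^n,\beta^n$ be the empirical measures of the $z_i$ and of the $w_j$, and let $\pi^n$ be their optimal plan. We write $f,g,p,a,b$ for the population objects of Proposition~\ref{prop:potentials}, and $f_n,g_n,p_n,a_n,b_n$ for the empirical ones.

As in \cite{RS,APP}, we compare $\pi^n$ with $\tilde\pi^n=p\,\alpha^n\otimes\beta^n$. Put $u=(f_n-f)/\eta$ and $v=(g_n-g)/\eta$. We apply Section~\ref{sec:stability} with $u_i=u(z_i)$, $v_j=v(w_j)$ and
\begin{equation}\label{eq:dictionary}
\gamma_{ij}=\frac{p(z_i,w_j)}{n^2},\quad\gamma'_{ij}=\frac{p_n(z_i,w_j)}{n^2},\quad\sfa_i=\frac{a(z_i)}n,\quad\sfa'_i=\frac{a_n(z_i)}n,
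\end{equation}
and similarly for $\sfb,\sfb'$. Then $\sfa',\sfb'$ are the marginals of $\gamma'$, and \eqref{eq:mono} follows from \eqref{eq:KKT}. Up to transposition, every partition in the definition of $\Nn$ gives the hypothesis of Theorem~\ref{thm:l1}(i), and \eqref{eq:stiff} gives \eqref{eq:S} when $\rho<\infty$.

\subsection{Plan-level sample complexity for all penalties}

\begin{thm}[Sample complexity]\label{thm:main}
Under Assumption~\ref{ass:main}, let $h$ be measurable with $|h|\le1$. There is a numerical constant $C$ such that, for all $n\ge1$,
\begin{equation}\label{eq:mean}
\EE|\langle h,\pi^n-\pi^\star\rangle|\le CB\min\{\Nn,\sqrt T\}\sqrt{\frac\Nn n}.
\end{equation}
For all $t>0$, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:dev}
|\langle h,\pi^n-\pi^\star\rangle|\le\EE|\langle h,\pi^n-\pi^\star\rangle|+CB\min\big\{\Nn,T,\sqrt{T\log(2n)}\big\}\sqrt{\frac tn},
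\end{equation}
and in particular
\begin{equation}\label{eq:main}
|\langle h,\pi^n-\pi^\star\rangle|\le2CB\min\{\Nn,\sqrt T\}\sqrt{\frac{\Nn(1+t)}n}.
\end{equation}
\end{thm}

\begin{proof}
Both plans have mass at most $B$, so for \eqref{eq:mean} we may assume $n\ge\Nn$.

\step{Step 1: The residuals.}
Lemmas~\ref{lem:density}, \ref{lem:V} and \ref{lem:residual} of Appendix~\ref{sec:conc} give
\begin{equation}\label{eq:noise}
\EE\|\gamma\|_1\le B+\frac{B\Nn}n,\qquad\EE|\langle h,\tilde\pi^n-\pi^\star\rangle|\lesssim\frac B{\sqrt n}+\frac{B\Nn}n,\qquad\EE\Rr\le\frac{12B\Nn}n .
\end{equation}
By Cauchy--Schwarz, $\|r\|_1+\|r'\|_1\le\sqrt{\Rr\,(2B+2\|\gamma\|_1)}$. The expectation of this quantity is $O(B\sqrt{\Nn/n})$.

\step{Step 2: The mean.}
We have $|\langle h,\pi^n-\tilde\pi^n\rangle|\le\|\Delta\|_1$. Theorem~\ref{thm:l1}(i) gives $\|\Delta\|_1\le14\Nn(\|r\|_1+\|r'\|_1)$. If $T<\infty$, Theorem~\ref{thm:l2} and Cauchy--Schwarz give $\|\Delta\|_1^2\lesssim T\Rr\,(\|\gamma\|_1+B)$. Taking expectations proves \eqref{eq:mean}.

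\step{Step 3: The deviations.}
Consider two samples that differ only in their last pair, and write their optimal plans as $n\times n$ matrices. Every row and every column has mass at most $B/n$. Delete the last row and column of both. The remaining matrices are scalings of one another, and the row and column sums of the full matrices satisfy \eqref{eq:mono}, as well as \eqref{eq:S} if $T<\infty$. So Theorem~\ref{thm:l1} applies with $\varepsilon=4B/n$ and $m=2B$. The deleted entries have total mass at most $4B/n$. Hence changing one pair changes $|\langle h,\pi^n-\pi^\star\rangle|$ by at most a constant times
\[
\frac Bn\min\big\{\Nn,T,\sqrt{T\log(2n)}\big\}.
\]
McDiarmid's inequality gives \eqref{eq:dev}. Finally, $\min\{\Nn,T\}\le\sqrt\Nn\min\{\Nn,\sqrt T\}$ gives \eqref{eq:main}.
\end{proof}

\begin{rem}[Comparison with \eqref{eq:APP}]
One can always take $B\Nn^{3/2}\le e^{10\|c\|_\infty/\eta}$. With Remark~\ref{rem:mass}, Theorem~\ref{thm:main} therefore gives \eqref{eq:APP} for all convex penalties and all continuous costs, with $\log n$ replaced by $1$. Now let $c$ be Lipschitz, let one of the spaces have covering numbers $O(r^{-d})$ at radius $r$, and let $B$ stay bounded as $\eta\to0$. The constant is then $O(\eta^{-3d/2})$ in general. It is $O(\eta^{-(d+1)/2})$ when one conjugate is strongly convex.
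\end{rem}

\begin{rem}
Some factor like $B$ is necessary. Let $\Xx=\{0,1\}$, let $\Yy$ be a point, and take $c(x,y)=x$, $\varphi_1=0$, an exact second marginal, and $\alpha(\{0\})=e^{-1/\eta}$. Then $\Nn=1$. Yet $\pi^\star$ puts more than half of its mass on a point that takes about $e^{1/\eta}$ samples to observe.
\end{rem}

For moderate $n$, the Lipschitz regularity of the potentials gives a better bound.

\begin{prop}[Moderate sample sizes]\label{prop:slow}
Let $\Xx=\Yy=[0,1]^d$ with $d\ge2$, let $c$ be $1$-Lipschitz with $|c|\le1$, and let $\xi=\alpha\otimes\beta$. For $\eta\le1$ and $|h|\le1$,
\[
\EE|\langle h,\pi^n-\pi^\star\rangle|\le C_dB\sqrt{\log(2/\eta)}\,(\eta^dn)^{-1/4}.
\]
\end{prop}

\begin{proof}
Constants may depend on $d$. We may assume $n\ge\eta^{-d}\gtrsim\Nn$. By \eqref{eq:pointwise}, Cauchy--Schwarz and Lemma~\ref{lem:level} with $\psi(t)=t$,
\begin{equation}\label{eq:slow}
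\|\Delta\|_1^2\le(\|\gamma\|_1+B)\Big(\sum_iu_ir_i+\sum_jv_jr'_j\Big).
\end{equation}
The function $u$ is bounded by $6/\eta$ and is $(2/\eta)$-Lipschitz. Let $\mathcal D_l$ be the partition into dyadic cubes of side $2^{-l}$, and let $J=\lceil\log_2(1/\eta)\rceil$. Telescoping the values of $u$ at the centers of nested cubes gives
\[
\Big|\sum_iu_ir_i\Big|\lesssim\|r\|_1+\frac1\eta\sum_{l=0}^J2^{-l}\sum_{Q\in\mathcal D_l}\Big|\sum_{z_i\in Q}r_i\Big| .
\]
The innermost sum is $\langle F,\alpha^n\otimes\beta^n\rangle$ for $F(x,y)=\mathbf 1_Q(x)(a(x)-p(x,y))$. In the notation of Lemma~\ref{lem:V}, we have $F_1=0$, $\|F_2\|_2^2\le B\pi^\star_1(Q)$ and $\|F\|_2^2\le\int_{Q\times\Yy}p^2\,d\alpha\,d\beta$. Also $\int|F|\,d\xi\le\|F\|_2$. By that lemma, Cauchy--Schwarz and Lemma~\ref{lem:density}, the sum over $Q\in\mathcal D_l$ has expectation $O(B2^{ld/2}/\sqrt n)$.

Since $d\ge2$, the right-hand side above has expectation $O(B\log(2/\eta)(\eta^dn)^{-1/2})$. The same holds for $v$. Combine this with \eqref{eq:slow} and \eqref{eq:noise}.
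\end{proof}

\subsection{A dimension-free leading term}\label{sec:second}

For smooth penalties, most of the residual cancels when it is integrated against a fixed test function.

\begin{assumption}[Smooth penalties]\label{ass:smooth}
The interval $I$ is compact. On a neighborhood of $I$, both $\varphi_i$ are $C^3$ and satisfy $\varphi_i''>0$.
\end{assumption}

KL penalties satisfy this with $I$ independent of $\eta$. So do all penalties that are $C^3$ on $(0,\infty)$ with $\varphi_i''>0$ and whose derivatives take every value in $[-3\|c\|_\infty,3\|c\|_\infty]$.

\begin{thm}[Second-order bound]\label{thm:second}
Under Assumptions~\ref{ass:main} and \ref{ass:smooth}, there is a constant $C$, depending only on $I,\varphi_1,\varphi_2$, such that for $\eta\le1$, $n\ge1$ and $|h|\le1$,
\[
\EE|\langle h,\pi^n-\pi^\star\rangle|\le C\bigg(\frac1{\sqrt{\eta n}}+\frac{\Nn\sqrt{\log(2n)}}{\eta^{3/2}\,n}\bigg).
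\]
With probability at least $1-e^{-t}$, the error exceeds this bound by at most $C\sqrt{t\log(2n)/(\eta n)}$.
\end{thm}

\begin{proof}
Constants may depend on $I,\varphi_1,\varphi_2$. We have $\eta u=\varphi_1'(a)-\varphi_1'(a_n)$, and likewise for $v$. We can therefore choose $\rho\asymp1$ so large that \eqref{eq:stiff} holds and $|u|,|v|\le T\asymp1/\eta$. The truncation in Theorem~\ref{thm:l2} is then inactive, and the last claim follows from the first and \eqref{eq:dev}.

Put $\kappa_1=\eta/\varphi_1''(a)$ and $\kappa_2=\eta/\varphi_2''(b)$. Both are of order $\eta$. Taylor's formula for the inverses of the $\varphi_i'$ gives
\begin{equation}\label{eq:taylor}
|a_n-a+\kappa_1u|\lesssim\eta^2u^2,\qquad|b_n-b+\kappa_2v|\lesssim\eta^2v^2 .
\end{equation}

\step{Step 1: The adjoint equation.}
There are bounded measurable functions $\zeta_1,\zeta_2$ such that $k=h-\zeta_1\oplus\zeta_2$ satisfies
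\begin{equation}\label{eq:adjoint}
\int kp\,d\beta=\kappa_1\zeta_1,\qquad\int kp\,d\alpha=\kappa_2\zeta_2 .
\end{equation}
Indeed, the first equation reads $\zeta_1=(a+\kappa_1)^{-1}\int(h-\zeta_2)p\,d\beta$, the second is symmetric, and together they define a contraction in the uniform norm. For an integer $l\ge1$, \eqref{eq:adjoint} implies
\begin{equation}\label{eq:moment}
\int\kappa_1\zeta_1^{2l}\,d\alpha+\int\kappa_2\zeta_2^{2l}\,d\beta=\int k\,\big(\zeta_1^{2l-1}\oplus\zeta_2^{2l-1}\big)\,d\pi^\star .
\end{equation}
The case $l=1$ gives $\int k(h-k)\,d\pi^\star\ge0$, so $\int k^2d\pi^\star\le B$.

By the mean value theorem, $\zeta_1^{2l-1}\oplus\zeta_2^{2l-1}=\theta\,(\zeta_1\oplus\zeta_2)$ with $0\le\theta\le2l\,(\zeta_1^{2l-2}\oplus\zeta_2^{2l-2})$. Moreover $k\,(\zeta_1\oplus\zeta_2)=k(h-k)\le1/4$. So the moments $m_l=\int\zeta_1^{2l}d\alpha+\int\zeta_2^{2l}d\beta$ satisfy $\eta\,m_l\lesssim l\,m_{l-1}$, and hence
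\begin{equation}\label{eq:subg}
m_l\le2\,l!\,(C/\eta)^l .
\end{equation}

\step{Step 2: Truncation.}
By \eqref{eq:subg}, the $\zeta_i$ are sub-Gaussian at scale $\eta^{-1/2}$. Choose $M\asymp\sqrt{\log(2n)/\eta}$, with $M\ge1$, such that $\alpha(|\zeta_1|>M)+\beta(|\zeta_2|>M)\le n^{-2}$. Let
\[
\Gamma=\{|\zeta_1|\le M\}\times\{|\zeta_2|\le M\},\qquad\bar k=k\mathbf 1_\Gamma .
\]
Then $|\bar k|\le3M$, and $\int|k-\bar k|\,d\pi^\star\le B/n$ by Cauchy--Schwarz. Let $\Omega$ be the event that all $(z_i,w_j)$ lie in $\Gamma$. Its complement has probability at most $1/n$, so it contributes at most $2B/n$ to the expected error.

\step{Step 3: Expansion.}
Let $G(t)=e^t-1-t$. From $\pi^n=e^{u\oplus v}\tilde\pi^n$ and \eqref{eq:adjoint}, we obtain the identity
\[
\langle h,\pi^n-\pi^\star\rangle=\langle k,\tilde\pi^n-\pi^\star\rangle+\langle kG(u\oplus v),\tilde\pi^n\rangle+W_1+W_2,
\]
where $W_2$ is symmetric to
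\[
W_1=\int\zeta_1a\,d(\alpha^n-\alpha)+\int\zeta_1(a_n-a+\kappa_1u)\,d\alpha^n+\int u\Big(\int kp\,d(\beta^n-\beta)\Big)d\alpha^n .
\]
We bound the expectation of the absolute value of each term on $\Omega$.

In $\langle k,\tilde\pi^n-\pi^\star\rangle$, we can replace $k$ by $\bar k$ at a cost of $B/n$. For $F=\bar kp$, we have $\|F_1\|_2^2,\|F_2\|_2^2\le B\int k^2d\pi^\star\le B^2$. Lemmas~\ref{lem:density} and \ref{lem:V} give the bound $O(n^{-1/2}+M\Nn/n)$.

Since $0\le G(t)\le t(e^t-1)$, the term containing $G$ is at most $3M\Ee\lesssim M\Rr/\eta$, by Theorem~\ref{thm:l2}.

The first term of $W_1$ has expected size $O((\eta n)^{-1/2})$ by \eqref{eq:subg}. The second is $O(M\eta^2\Vv)=O(M\Rr)$ by \eqref{eq:taylor}. In the third, replacing $k$ by $\bar k$ costs at most $TB/n$ in expectation. By Cauchy--Schwarz, what remains is at most $3M\sqrt{\Vv\,\Rr_F}$, with $\Rr_F$ as in Lemma~\ref{lem:residual} and $F=\bar k/(3M)$. Since $\Vv\lesssim\Rr/\eta^2$, its expectation is $O(M\Nn/(\eta n))$.

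As $\EE\Rr\lesssim\Nn/n$, the total is $O\big((\eta n)^{-1/2}+M\Nn/(\eta n)\big)$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

Fix $d\ge1$ and $\tau>0$, and let $\varphi_1=\varphi_2$ be the KL or the TV penalty of strength $\tau$. Take $\Xx=\Yy=[0,1]^d$ and $\xi=\alpha\otimes\beta$. Let $c$ range over the $1$-Lipschitz costs with values in $[0,1]$, and $h$ over the continuous functions with $|h|\le1$. Define
\[
\Err(n,\eta)=\sup_{c,h}\sup_{\alpha,\beta}\EE|\langle h,\pi^n-\pi^\star\rangle|,\qquad
\Mnx(n,\eta)=\sup_{c,h}\inf_{\widehat H}\sup_{\alpha,\beta}\EE|\widehat H-\langle h,\pi^\star\rangle| .
\]
The infimum is over all measurable functions of the samples, so $\Mnx\le\Err$.

\begin{thm}[Sharp dependence on the regularization]\label{thm:lower}
There is $\eta_0=\eta_0(d,\tau)>0$ such that the following holds for $\eta\le\eta_0$, with constants depending only on $d$ and $\tau$.
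\begin{enumerate}
\item[(i)] As $\eta\to0$, both $\sup_n\sqrt n\,\Err(n,\eta)$ and $\sup_n\sqrt n\,\Mnx(n,\eta)$ are $\eta^{-(d+1)/2+o(1)}$ for KL, and $\eta^{-3d/2+o(1)}$ for TV.
\item[(ii)] For KL,
\[
\eta^{-1/2}\lesssim\liminf_{n\to\infty}\sqrt n\,\Mnx(n,\eta)\le\limsup_{n\to\infty}\sqrt n\,\Err(n,\eta)\lesssim\eta^{-1/2}.
\]
\item[(iii)] Let $d\ge2$. For all $n\ge1$, up to a fixed power of $\log(n/\eta)$, the error $\Err(n,\eta)$ equals
\begin{align*}
&\min\Big\{1,\ \frac1{(\eta^dn)^{1/4}},\ \frac1{\sqrt{\eta n}}+\frac1{\eta^{d+3/2}\,n}\Big\}&&\text{for KL},\\
&\min\Big\{1,\ \frac1{(\eta^dn)^{1/4}},\ \frac1{\eta^{3d/2}\sqrt n}\Big\}&&\text{for TV}.
\end{align*}
\end{enumerate}
\end{thm}

For KL, the error thus starts to decay like $n^{-1/4}$ at $n=\eta^{-d}$. It decays like $n^{-1}$ from $n=\eta^{-d-2}$, and like $n^{-1/2}$ from $n=\eta^{-2d-2}$.

\subsection{A network that amplifies sampling noise}

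The construction connects $N$ sites to the two ends of a path of length about $2\ell$. A surplus and a deficit at a site both push mass along the path in the same direction. The test function counts this mass about $\ell$ times.

Fix integers $2\le\ell\le N$ and numbers $0<\delta\le\ell^{-2}$ and $0\le\kappa\le\delta$. The rows are $x_1,\dots,x_N,x'_1,\dots,x'_\ell$ and the columns are $y_1,\dots,y_N,y'_1,\dots,y'_\ell$. Assign the weight
\begin{itemize}
\item $1/N$ to the \emph{strong} pairs $(x_i,y_i)$;
\item $\delta/N$ to the \emph{weak} pairs $(x_i,y'_1)$ and $(x'_\ell,y_i)$;
\item $1/\ell$ to the edges of the \emph{path} $y'_1,x'_1,y'_2,x'_2,\dots,y'_\ell,x'_\ell$;
\item $\delta^2/N^2$ to all other pairs, called \emph{background} pairs.
\end{itemize}
Dividing by the total weight $m\in[2,4]$ gives a probability matrix $\pi$, with marginals $\alpha,\beta$. We have $\alpha(x_i)=\beta(y_i)=(1+O(\delta))/(mN)$, independently of $i$. The vertices of the path have mass of order $1/\ell$. Define
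\[
\zeta_1(x'_j)=\ell+1-2j=-\zeta_2(y'_j),\qquad\zeta_1(x_i)=\zeta_2(y_i)=0 .
\]
Both functions are bounded by $\ell$ and have variance of order $\ell^2$.

Let $c_0=-\eta\log\big(d\pi/d(\alpha\otimes\beta)\big)$. For probability vectors $\alpha^s=(1+s_1)\alpha$ and $\beta^s=(1+s_2)\beta$, let $\pi^s$ be the optimal plan for the cost $c_0$ and KL penalties of strength $\eta/\kappa$. If $\kappa=0$, we use exact marginal constraints. Write $(\eta u,\eta v)$ for the potentials. Note that $\pi^0=\pi$. Set
\[
S^2=\int s_1^2\,d\alpha+\int s_2^2\,d\beta,\qquad\Ll=\int\zeta_1s_1\,d\alpha+\int\zeta_2s_2\,d\beta,\qquad t_i=\frac{s_1(x_i)-s_2(y_i)}\delta .
\]

\begin{prop}[Response of the network]\label{prop:network}
There are a numerical constant $\sigma_0\in(0,1)$ and a function $h$, with $\|h\|_\infty\lesssim1$, such that the following holds whenever $\|s_1\|_\infty,\|s_2\|_\infty\le\sigma_0\delta$. The potentials can be chosen with $|u|,|v|\le1$, and
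\begin{equation}\label{eq:response}
\langle h,\pi^s-\pi\rangle=(1+\kappa)\Ll+\frac{(\ell-1)\delta}m\,\Qq+O(S^2/\delta),
\end{equation}
where $\Qq\ge0$ satisfies
\begin{align}
\frac1N\sum_it_i^2&\lesssim\Qq+\Big(\frac\kappa\delta+\delta\Big)^2\frac{S^2}{\delta^2},\label{eq:Qlow}\\
\Qq&=\frac1N\sum_i\Big(\sqrt{4+t_i^2}-2\Big)+O\Big(\frac\kappa\delta+\ell^2\delta\Big).\label{eq:Qexact}
\end{align}
\end{prop}

\begin{proof}
Put $U=u+\log(1+s_1)$, $V=v+\log(1+s_2)$ and $Z=U\oplus V$. By \eqref{eq:KKT},
\begin{equation}\label{eq:netmarg}
\pi^s=e^Z\pi,\qquad\pi^s_1=e^{-\kappa u}\alpha^s=e^{-\kappa U}(1+s_1)^{1+\kappa}\alpha,
\end{equation}
and similarly for $\pi^s_2$. Let $\vol$ be the measure equal to $\alpha$ on rows and $\beta$ on columns.

\step{Step 1: The test function.}
We construct $k$ such that $k\pi$ has marginals $\kappa\zeta_1\alpha$ and $\kappa\zeta_2\beta$. On weak and background pairs, let $k=-\zeta_1\oplus\zeta_2$. In particular, $k=\ell-1$ on weak pairs.

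The remaining pairs form a forest, made of the $N$ strong pairs and the path. At each vertex, the sum of $k\pi$ over the forest is now prescribed. On a bipartite tree, such prescriptions can be met if their totals over rows and over columns agree. Each edge value is then bounded by the sum of the absolute values of the prescriptions. Here the totals agree by symmetry: the involution $x_i\leftrightarrow y_i$, $x'_j\leftrightarrow y'_{\ell+1-j}$ preserves each tree and the weights, and it exchanges $\zeta_1$ with $\zeta_2$.

The absolute values of the prescriptions add up to $O(\ell\delta/N)$ on a strong pair, and to $O(\ell\delta)$ on the path. So $|k|\lesssim\ell^2\delta\le1$ on the forest. Let $h=k+\zeta_1\oplus\zeta_2$. It vanishes off the forest, and $|\zeta_1\oplus\zeta_2|\le2$ on the forest. Thus $\|h\|_\infty\lesssim1$.

\step{Step 2: A uniform bound.}
Apply Lemma~\ref{lem:level} with $\gamma=(1+s_1)(1+s_2)\pi$, $\gamma'=\pi^s$, $(\sfa,\sfb)=(\alpha^s,\beta^s)$ and $(\sfa',\sfb')=(\pi^s_1,\pi^s_2)$. The residuals are bounded by $2\sigma_0\delta\vol$, and $\sum r=\sum r'$. After dropping the second sum in the lemma, we may therefore add a constant to $\psi$.

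Let $\omega=u$ on rows and $\omega=-v$ on columns. Take $\psi$ to be a step function and use \eqref{eq:pointwise}. For every set $\Sigma$ of the form $\{\omega\ge\lambda\}$ or $\{\omega\le\lambda\}$, we get
\[
\sum_{(x,y)\in\partial\Sigma}\pi(x,y)\min(|\omega(x)-\omega(y)|,1)\lesssim\sigma_0\delta\vol(\Sigma),
\]
where $\partial\Sigma$ is the set of pairs with exactly one end in $\Sigma$. For small $\sigma_0$, it follows that $\omega$ changes by $O(\sigma_0\ell\delta)$ along each edge of the path. So it oscillates by $O(\sigma_0\ell^2\delta)$ on the path.

Suppose that $\max\omega$ exceeds the maximum over the path by $\theta>0$, and let $\Sigma$ be the set of maximizers. Each vertex of $\Sigma$ has mass $O(1/N)$ and has its own weak pair in $\partial\Sigma$. Hence $\min(\theta,1)\lesssim\sigma_0$. The minimum is treated in the same way, so the oscillation of $\omega$ is $O(\sigma_0)$.

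If $\kappa>0$, the equality of the masses of $\pi_1^s$ and $\pi_2^s$ says that $\omega$ has mean zero for the positive weights $\frac{1-e^{-\kappa u}}{\kappa u}\alpha^s$ and $\frac{1-e^{-\kappa v}}{\kappa v}\beta^s$. If $\kappa=0$, we translate the potentials so that this holds for the weights $\alpha^s,\beta^s$. Thus $\|\omega\|_\infty\lesssim\sigma_0$. We fix $\sigma_0$ so that $|u|,|v|,|U|,|V|\le1$. The weights are then comparable to $\vol$.

\step{Step 3: Energy bounds.}
Let $W=U$ on rows and $W=-V$ on columns. Put $q=\|W\|_{L^2(\vol)}$ and $E=\int Z^2d\pi$. Join each vertex to $y'_1$ along the path, using first its weak pair if it is off the path. Cauchy--Schwarz gives
\[
\|W-W(y'_1)\|_{L^2(\vol)}^2\lesssim(\ell^2+1/\delta)E\lesssim E/\delta .
\]
Since $\|W-\omega\|_{L^2(\vol)}\lesssim S$, the centering in Step 2 yields $q\lesssim\sqrt{E/\delta}+S$. On the other hand, \eqref{eq:netmarg} and $U(e^{-\kappa U}-1)\le0$ give
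\[
E\lesssim\int Z(e^Z-1)\,d\pi=\int U\,d(\pi^s_1-\alpha)+\int V\,d(\pi^s_2-\beta)\lesssim qS .
\]
Therefore $E\lesssim S^2/\delta$ and $q\lesssim S/\delta$.

\step{Step 4: Expansion.}
By Step 1, $\int kZ\,d\pi=\kappa\int\zeta_1U\,d\alpha+\kappa\int\zeta_2V\,d\beta$. By \eqref{eq:netmarg}, the density of $\pi_1^s$ with respect to $\alpha$ is $1-\kappa U+(1+\kappa)s_1+O(\kappa^2U^2+s_1^2)$. With $G(t)=e^t-1-t$, and using $\kappa q\lesssim S$, we obtain
\[
\langle h,\pi^s-\pi\rangle=\int kG(Z)\,d\pi+(1+\kappa)\Ll+O(\ell S^2).
\]
The forest contributes $O(E)$ to the integral. The background contributes $O(\ell\delta^2q^2)=O(\ell S^2)$, because every vertex has mass at least $1/(4N)$. Put $A_i=e^{Z(x_i,y'_1)}$ and $A'_i=e^{Z(x'_\ell,y_i)}$. Since $\ell\le1/\delta$, we get \eqref{eq:response} with
\[
\Qq=\frac1N\sum_i\big(G(\log A_i)+G(\log A'_i)\big)=\frac1N\sum_i\big(A_i+A'_i-2-\log(A_iA'_i)\big).
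\]

\step{Step 5: The weak pairs.}
Evaluate $\pi^s_1-\alpha$ at $x_i$ in the two ways given by \eqref{eq:netmarg}, and multiply by $mN$. This gives
\[
e^{Z(x_i,y_i)}-1+\delta(A_i-1)=s_1(x_i)+O\big((\kappa+\delta^2)(|U(x_i)|+q)+\delta|s_1(x_i)|\big).
\]
In particular $Z(x_i,y_i)=O(\delta)$. Subtract the corresponding equation at $y_i$ and use $q\lesssim S/\delta$ to get
\begin{equation}\label{eq:AA}
\frac1N\sum_i(A_i-A'_i-t_i)^2\lesssim\Big(\frac\kappa\delta+\delta\Big)^2\frac{S^2}{\delta^2}.
\end{equation}
As $|Z|\le2$, we have $(A_i-A'_i)^2\lesssim G(\log A_i)+G(\log A'_i)$. This proves \eqref{eq:Qlow}. By Step 2,
\[
\log(A_iA'_i)=Z(x_i,y_i)+U(x'_\ell)+V(y'_1)=O(\ell^2\delta).
\]
Now \eqref{eq:Qexact} follows from $A_i+A'_i=\sqrt{(A_i-A'_i)^2+4A_iA'_i}$, from \eqref{eq:AA}, and from $S\lesssim\delta$.
\end{proof}

\subsection{Proof of the sharp rates}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
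Constants may depend on $d$ and $\tau$. We have $B\lesssim1$ and $\Nn\lesssim\eta^{-d}$, and also $T\lesssim1/\eta$ for KL. All upper bounds follow from Theorems~\ref{thm:main} and \ref{thm:second} and Proposition~\ref{prop:slow}.

For the minimax bounds we use a standard reduction to testing \cite[Chapter~2]{Tsybakov}. Suppose that two priors give laws of the data at total variation distance at most $1/2$. Suppose also that, with prior probabilities at least $7/8$, the target lies in two respective sets at distance $\vartheta$. Then every estimator has worst-case expected error at least $\vartheta/16$.

\step{Step 1: Embedding in the cube.}
Take $\kappa=\eta/\tau$ for KL and $\kappa=0$ for TV. The network satisfies $|c_0|\le\varrho$, where $\varrho=4\eta\log(N/\delta)$. Assume that
\begin{equation}\label{eq:embed}
N\big(\eta\log(N/\delta)\big)^d\le\epsilon_1
\end{equation}
for a small $\epsilon_1=\epsilon_1(d,\tau)$. Then $\varrho\le\min(1/2,\tau)$, and the cube contains $2N$ points at mutual distances at least $2\varrho$. Place the rows on such points, and likewise the columns. The cost $c_0+\varrho$ is $1$-Lipschitz there, and it extends to a $1$-Lipschitz cost with values in $[0,1]$. Extend $h$ continuously and divide it by a numerical constant so that $|h|\le1$.

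For KL, adding $\varrho$ to the cost multiplies every plan by $e^{-\varrho/(2\tau+\eta)}\ge e^{-1/2}$. For TV, the potentials $\eta u+\varrho/2$ and $\eta v+\varrho/2$ lie in $[-\tau,\tau]=\partial\varphi_i(1)$. So they satisfy \eqref{eq:KKT}, and $\pi^s$ is the optimal plan. In both cases Proposition~\ref{prop:network} describes the target, up to a fixed factor of order one.

\step{Step 2: Proof of (i).}
Fix an integer $J\ge4d$. In this step, constants may also depend on $J$. The even function $\Phi(t)=\sqrt{4+t^2}-2$ is not a polynomial on $[0,\sigma_0]$. By the Hahn--Banach theorem, there are probability measures $\nu_0,\nu_1$ on $[0,\sigma_0]$ with the same moments up to order $J$ and with $\chi=\int\Phi\,d(\nu_1-\nu_0)>0$.

Let $\epsilon>0$ be a small constant, and let $N$ be the largest even integer below $\epsilon(\eta\log(1/\eta))^{-d}$. Choose
\[
\delta=\kappa/\epsilon,\quad\ell=\lfloor\sqrt{\epsilon/\delta}\rfloor\quad\text{for KL},\qquad\qquad\delta=\epsilon/N^2,\quad\ell=N\quad\text{for TV}.
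\]
For small $\eta$, these parameters satisfy the conditions of the construction and \eqref{eq:embed}.

Draw $\theta_1,\dots,\theta_{N/2}$ independently from $\nu_0$, or from $\nu_1$. Set $s_1(x_{2i-1})=-s_1(x_{2i})=\delta\theta_i$, and let all other values of $s_1,s_2$ be zero. Then $\Ll=0$ and $S\le\delta$. By \eqref{eq:response} and \eqref{eq:Qexact},
\[
\langle h,\pi^s-\pi\rangle=\frac{(\ell-1)\delta}m\Big(\frac2N\sum_i\Phi(\theta_i)+O(\epsilon+1/\ell)\Big),
\]
with a numerical constant in the remainder. Take $\epsilon$ small compared with $\chi$. By the law of large numbers, with probability tending to one as $\eta\to0$, the target lies under the two priors in two intervals at distance $\gtrsim\ell\delta$.

Let $n=\lceil N^{1-4/J}\delta^{-2}\rceil$. If each $x_{2i-1}$ is merged with $x_{2i}$, the law of the data no longer depends on the $\theta_i$. Let $n_i$ be the number of observations in the $i$-th merged point. Since $J\ge4d$, we have $n/(N\log N)\to\infty$. So, with probability tending to one, all $n_i\le4n/N$.

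Given the merged data, the remaining information consists of $n_i$ signs for each $i$, independent across $i$. Their density with respect to uniform signs $(\varsigma_l)$ is $\int\prod_{l\le n_i}(1+\delta\theta\varsigma_l)\,d\nu(\theta)$, where $\nu$ is $\nu_0$ or $\nu_1$. By Parseval's identity and moment matching, the squared $L^2$ distance between the two densities is at most
\[
\sum_{j>J}\binom{n_i}j\delta^{2j}\le\sum_{j>J}\frac{(n_i\delta^2)^j}{j!}\lesssim N^{-4}.
\]
Summing the resulting total variation distances over $i$ shows that the two laws of the data are at distance $o(1)$. Hence $\Mnx(n,\eta)\gtrsim\ell\delta$, and
\[
\sqrt n\,\Mnx(n,\eta)\gtrsim\ell\,N^{1/2-2/J}.
\]
Here $N=\eta^{-d+o(1)}$, with $\ell\asymp\eta^{-1/2}$ for KL and $\ell=N$ for TV. Since $J$ is arbitrarily large, (i) follows.

\step{Step 3: Proof of (ii).}
Take $\delta=\kappa$ and $N=\ell=\lfloor\kappa^{-1/2}\rfloor$, which satisfy \eqref{eq:embed} for small $\eta$. Compare $s=0$ with $s_2=0$ and $s_1=(\zeta_1-\int\zeta_1d\alpha)/(4\ell\sqrt n)$. Since $nS^2\le1/4$, the two laws of the data have $\chi^2$ divergence at most $e^{1/4}-1$, and so total variation distance below $1/2$. For large $n$, \eqref{eq:response} shows that the targets differ by $\gtrsim\Ll-O(1/(n\delta))\gtrsim\ell/\sqrt n$.

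\step{Step 4: Error of the empirical plan.}
We claim that there is a numerical constant $C_0$ with the following property. If the parameters of the network satisfy \eqref{eq:embed}, $\ell\ge C_0$ and $\delta\ge C_0\max\{\kappa,\sqrt{N\log N/n}\}$, then
\begin{equation}\label{eq:plugin}
\Err(n,\eta)\gtrsim\frac\ell{\sqrt n}+\frac{\ell N}{\delta n}.
\end{equation}
Define $s$ by $(\alpha^n,\beta^n)=(\alpha^s,\beta^s)$. For large $C_0$, the following four statements hold with numerical constants that do not depend on $C_0$.
\begin{itemize}
\item With probability at least $0.99$, $\|s_1\|_\infty,\|s_2\|_\infty\le\sigma_0\delta$. This follows from Bernstein's inequality and a union bound, since all atoms have mass at least $1/(4N)$.
\item With probability at least $0.99$, $S^2\le400N/n$, because $\EE S^2\le4N/n$.
\item With probability at least $0.98$, $\frac1N\sum_it_i^2\gtrsim N/(n\delta^2)$. Indeed, given the second sample, apply the Berry--Esseen theorem to the binomial count at $x_i$. It shows that $\delta|t_i|$ falls below a small multiple of $\sqrt{N/n}$ with probability at most $0.01$. By Markov's inequality, this happens for half of the indices with probability at most $0.02$.
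\item With probability at least $1/3$, $\Ll\gtrsim\ell/\sqrt n$, again by the Berry--Esseen theorem.
\end{itemize}
All four events occur with probability at least $1/4$. On their intersection, \eqref{eq:Qlow} and $\kappa/\delta+\delta\le2/C_0$ give $\Qq\gtrsim N/(n\delta^2)$. The remainder in \eqref{eq:response} is $O(N/(n\delta))$, and it is absorbed because $\ell\ge C_0$. This proves \eqref{eq:plugin}.

\step{Step 5: Proof of (iii).}
Let $\Lambda=\log(n/\eta)$, and write $\approx$ for equality up to a fixed power of $\Lambda$. For a small constant $\epsilon_2$, take
\[
N=\big\lfloor\epsilon_2\min\{(\eta\Lambda)^{-d},n/\Lambda\}\big\rfloor .
\]
If $N<C_0$, then $n$ or $1/\eta$ is $O(\Lambda)$, and it suffices to show $\Err\gtrsim n^{-1/2}$. This follows by taking $c=0$, for which $\pi^n=\alpha^n\otimes\beta^n$, and $\alpha$ uniform on two points.

Otherwise, let $\delta=C_0\max\{\kappa,\sqrt{N\Lambda/n}\}$ and $\ell=\min\{N,\lfloor\delta^{-1/2}\rfloor\}$. Then $\log(N/\delta)\le2\Lambda$, and Step 4 applies when $\epsilon_2$ and $\eta_0$ are small. If $n\le\eta^{-d}$, then $N\approx n$, and \eqref{eq:plugin} gives $\Err\approx1$. If $n>\eta^{-d}$, then $N\approx\eta^{-d}$, and we put $\vartheta=(\eta^dn)^{-1/2}$.

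For KL, we have $\delta\approx\max\{\eta,\vartheta\}$ and $\ell\approx\delta^{-1/2}$. The right-hand side of \eqref{eq:plugin} is then $\approx(\delta n)^{-1/2}+\vartheta^2\delta^{-3/2}$. When $\vartheta\ge\eta$, its second term is $\approx\vartheta^{1/2}$. When $\vartheta<\eta$, it is $\approx(\eta n)^{-1/2}+\eta^{-d-3/2}/n$.

For TV, we have $\delta\approx\vartheta$. The second term of \eqref{eq:plugin} is then $\approx\min\{\eta^{-d}\vartheta,\vartheta^{1/2}\}$. In each case this is the claimed rate.
\end{proof}

\section{Conclusion}

The empirical plan of entropic unbalanced OT converges at rate $n^{-1/2}$ for all convex marginal penalties, and the proof uses only the monotonicity of their subdifferentials. Curvature affects the constant. Over Lipschitz costs on $[0,1]^d$, the optimal exponent of $1/\eta$ is $3d/2$ for TV and $(d+1)/2$ for KL. For KL it drops to $1/2$ once the sample is large enough.

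Some questions remain open. The logarithmic factors in Theorem~\ref{thm:lower} are not matched. Its part (iii) concerns the empirical plan with $d\ge2$, and a bias-corrected estimator might do better in the intermediate range. Our worst-case costs depend on $\eta$, so a fixed smooth cost may allow smaller exponents.

\appendix
\section{Concentration bounds}\label{sec:conc}

We use McDiarmid's inequality \cite{McDiarmid} in the following form. Suppose that a function of $n$ independent variables changes by at most $\theta$ when one variable is changed. Then it exceeds its mean by more than $\theta\sqrt{nt/2}$ with probability at most $e^{-t}$. The three lemmas below hold for every coupling $\xi$ of $\alpha$ and $\beta$.

\begin{lemma}[Moments of the density]\label{lem:density}
We have $\int p^2/(ab)\,d\alpha\,d\beta\le\Nn$ and $\int p\,d\xi\le B\Nn$.
\end{lemma}

\begin{proof}
By symmetry, consider a partition of $\Xx$ with parameters $K,D$, and discard its $\alpha$-null cells. For $x,x'$ in a cell $A$, we have $p(x,y)p(x',y')\le e^Dp(x,y')p(x',y)$. Integrating over $(x',y')\in A\times\Yy$ gives
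\[
p(x,y)\le\theta(x)b(y),\qquad\text{where }\theta(x)=e^Da(x)/\pi_1^\star(A).
\]
Now $\int\theta\,d\alpha\le Ke^D$. Both claims follow, since $p^2/(ab)\le\theta p/a$ and $p\le B\theta$.
\end{proof}

\begin{lemma}[Empirical product measure]\label{lem:V}
Let $F$ be bounded and measurable, and put $F_1=\int F\,d\beta$ and $F_2=\int F\,d\alpha$. With $\|\cdot\|_2$ the norm of $L^2(\alpha\otimes\beta)$,
\[
\EE|\langle F,\alpha^n\otimes\beta^n-\alpha\otimes\beta\rangle|\lesssim\frac{\|F_1\|_2+\|F_2\|_2}{\sqrt n}+\frac{\|F\|_2+\int|F|\,d\xi}n .
\]
\end{lemma}

\begin{proof}
Let $F^\circ=F-F_1\oplus F_2+\langle F,\alpha\otimes\beta\rangle$. The quantity inside the absolute value is
\[
\langle F_1,\alpha^n-\alpha\rangle+\langle F_2,\beta^n-\beta\rangle+\frac1{n^2}\sum_{i\ne j}F^\circ(z_i,w_j)+\frac1{n^2}\sum_iF^\circ(z_i,w_i).
\]
The first two terms are bounded through their variances. In the third, the summands indexed by $(i,j)$ and $(i',j')$ are orthogonal unless $\{i,j\}=\{i',j'\}$. So its second moment is at most $2\|F\|_2^2/n^2$. The last term has expected absolute value at most $(\int|F|\,d\xi+3\|F\|_2)/n$.
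\end{proof}

\begin{lemma}[Empirical residuals]\label{lem:residual}
Let $F$ be measurable with $|F|\le1$, and put $\tilde a=\int p\,d\beta^n$. Then
\[
\Rr_F=\int\frac{\big(\int Fp\,d(\beta^n-\beta)\big)^2}{a+\tilde a}\,d\alpha^n\qquad\text{satisfies}\qquad\EE\Rr_F\le\frac{6B\Nn}n .
\]
The symmetric statement also holds. In particular, $\EE\Rr\le12B\Nn/n$ for \eqref{eq:R} with the choice \eqref{eq:dictionary}.
\end{lemma}

\begin{proof}
At $x=z_i$, the inner integral is the sum over $j$ of
\[
\frac1n\Big((Fp)(z_i,w_j)-\int(Fp)(z_i,y)\,d\beta(y)\Big).
\]
Let $X_i$ be the sum of the terms with $j\ne i$, and let $Y_i$ be the term with $j=i$. Given $z_i$, the terms of $X_i$ are independent and centered, so $\EE[X_i^2\,|\,z_i]\le\frac1n\int p(z_i,y)^2d\beta(y)$. Also
\[
|Y_i|\le\frac{p(z_i,w_i)+a(z_i)}n\le(a+\tilde a)(z_i).
\]
The integrand of $\Rr_F$ at $z_i$ is therefore at most $2X_i^2/a(z_i)+2|Y_i|$. By Lemma~\ref{lem:density}, its expectation is at most
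\[
\frac2n\int\frac{p^2}a\,d\alpha\,d\beta+\frac2n\Big(\int p\,d\xi+B\Big)\le\frac{6B\Nn}n .
\]
For the last claim, take $F=1$.
\end{proof}

\end{document}
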